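\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Quasi-Polynomial Approximation Scheme for Maximum Weighted Link Scheduling Under Physical Interference in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum weighted independent set of links problem under the physical (SINR) interference model. Published approximation ratios for it grow with the network size or with the diversity of lengths and powers, except for special power assignments. For every fixed $\eps>0$, we give a deterministic quasi-polynomial time algorithm that finds a feasible set with at least $1-\eps$ times the optimal weight. It works in every metric space, for any constant path-loss exponent, with positive noise and with thresholds bounded below by a positive constant. It covers both arbitrary fixed powers and adjustable powers, and it relaxes neither the thresholds nor the power limits. In general metrics the running time cannot be made polynomial under the Almost-Exponential Time Hypothesis: for an integer path-loss exponent $\kappa$, no deterministic polynomial-time algorithm then has a constant ratio below $2^\kappa$, even for links of equal length, weight and power. We also give a randomized polynomial-time $O(\log^\kappa n)$-approximation for both variants on $n$ nodes.
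\end{abstract}

\section{Introduction}
The throughput of a wireless network depends on which links are allowed to transmit together. Under the physical interference model, a transmission succeeds when its Signal-to-Interference-plus-Noise Ratio (SINR) reaches a threshold. A scheduler is throughput-optimal if in every slot it activates a maximum weighted independent set of links (MWISL), with queue lengths as weights \cite{TE}. An approximate solution supports the corresponding fraction of the capacity region \cite{LS}. The problem has two variants, according to whether the transmission powers are fixed in advance or chosen by the scheduler.

Zhou \emph{et al.} \cite{Zhou} treat both variants in the Euclidean plane with path-loss exponent $\kappa>2$. Let $\Delta$ and $\rho$ be the ratios between the largest and smallest link length and power, so that $\log\Delta$ is their length diversity $g(E)$. They obtain the ratio $O(\log\Delta)$ for adjustable power and $O(\log\Delta\log\rho)$ for fixed power. They ask whether these parameters can be removed, and whether general metric spaces can be handled.

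Later work answers these questions in part. For adjustable power, Halld\'orsson and Tonoyan \cite{HT} reach $O(\log^*\Delta)$ when the doubling dimension of the metric is below $\kappa$. In general metrics, logarithmic ratios are known for adjustable power \cite{Kes12} and for length-monotone, sub-linear powers, and a constant ratio is known for linear power \cite{HM12}.

We show that both variants can be approximated arbitrarily well in every metric space. To our knowledge, no approximation scheme for general metrics was known, even for unit weights and uniform power. Our scheme takes quasi-polynomial time, whereas the algorithms above take polynomial time. We prove, under a complexity assumption, that this cost is unavoidable in general metrics.

The design rests on three steps.
\begin{enumerate}
\item After discarding little weight, we split the nodes recursively so that the gain matrix across each split is within a polylogarithmic factor of a rank-one matrix.
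\item We remove a small random part of the optimal solution. The signal leaving any cell then has a short description that lies between the signal of the remaining links and the signal before the removal. The first inequality certifies exact feasibility, and the second shows that the remaining links pass this certificate.
\item We replace adjustable powers by the solutions of small linear systems. This works even when the optimum has no SINR margin.
\end{enumerate}

Our contributions are the following. They assume positive noise, a constant $\kappa>0$, and thresholds bounded below by a positive constant. Here $n$ is the number of nodes, $N$ is the number of nodes and links, and $\eps$ is fixed.
\begin{enumerate}
\item For arbitrary fixed powers in any metric, we find a feasible set of weight at least $(1-\eps)\OPT$ in deterministic time $N^{O(\log^{4\kappa+7}n)}$ (Theorem~\ref{th:fixed}). Neither bound depends on $\Delta$ or $\rho$.
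\item For adjustable powers with individual limits, we obtain the same guarantee (Theorem~\ref{th:adj}). In the running time, $N$ increases by the logarithm of the usable power range.
\item For both variants in any metric, we obtain the ratio $O(\log^\kappa n)$ in randomized polynomial time (Theorem~\ref{th:poly}).
\item For integer $\kappa$, under the Almost-Exponential Time Hypothesis, we exclude deterministic polynomial-time algorithms with constant ratio below $2^\kappa$ in general metrics. We also exclude deterministic approximation schemes with time $n^{O(\log^{1-\gamma}n)}$, for every $\gamma\in(0,1)$ (Theorem~\ref{th:hard}).
\end{enumerate}

Section II gives the model. Sections III and IV develop the decomposition and the short descriptions of interference. Sections V and VI present the schemes for fixed and adjustable power. Section VII studies polynomial running time. Section VIII reviews related works and the origins of our tools, and Section IX concludes.

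\begin{table}[t]
\centering
\caption{Summary of notations}
\begin{tabular}{|c|l|}
\hline
$n$, $N$ & $|V|$ and $|V|+|E|$\\ \hline
$\kappa$, $\mu$ & path-loss exponent, allowed deviation of gains\\ \hline
$\sigma$ & lower bound on the SINR thresholds\\ \hline
$H$, $m$ & depth bound, number of candidate splits\\ \hline
$\Lambda$ & deviation from rank one across a split\\ \hline
$k$, $q$ & numbers of exact and sampled terms in a sketch\\ \hline
$\bar F_i$ & largest total received power that link $i$ tolerates\\ \hline
\end{tabular}
\end{table}

\section{Models and Preliminaries}
\subsection{Network model}
The nodes form a metric space $(V,d)$ with $n\ge2$ points. Each link $i\in E$ has a sender $s_i$, a receiver $t_i\ne s_i$, a weight $w_i\ge0$, a noise level $\xi_i>0$ and a threshold $\sigma_i\ge\sigma>0$. Parallel links are allowed. The path gains $g(u,v)>0$ are part of the input. We assume only that
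\begin{equation}\label{eq:gain}
g(u,v)\le\mu\cdot\max\Bigl\{1,\frac{d(u',v')}{d(u,v)}\Bigr\}^{\kappa} g(u',v')
\end{equation}
for all $u\ne v$ and $u'\ne v'$. The numbers $\kappa>0$, $\mu\ge1$ and $\sigma$ are constants, and the $O(\cdot)$ notation may depend on them.

Condition (\ref{eq:gain}) holds with $\mu=1$ for $g=d^{-\kappa}$ and for the gain $g=\min\{\eta d^{-\kappa},1\}$ of \cite{Zhou}. It also allows each of these gains to be multiplied by an arbitrary factor in $[1,\mu]$.

A set $S$ of links with powers $p_i>0$ is \emph{feasible} if its links are node-disjoint and every $i\in S$ satisfies
\[
\frac{p_i\,g(s_i,t_i)}{\xi_i+\sum_{j\in S\setminus\{i\}}p_j\,g(s_j,t_i)}\ge\sigma_i .
\]
Subsets of feasible sets are feasible. Adding the link's own signal to the interference turns this constraint into
\begin{equation}\label{eq:cap}
\sum_{j\in S}p_j\,g(s_j,t_i)\le\bar F_i:=\Bigl(1+\frac1{\sigma_i}\Bigr)p_i\,g(s_i,t_i)-\xi_i .
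\end{equation}
For $U\subseteq V$ and $t\notin U$, we write
\[
F_{S,U}(t)=\sum_{j\in S:\ s_j\in U}p_j\,g(s_j,t).
\]

\subsection{Problem definition}
We seek a feasible set $S$ of maximum weight $w(S)=\sum_{i\in S}w_i$, and denote this weight by $\OPT$.
\begin{itemize}
\item In \textbf{MWISL with fixed power}, the powers $p_i$ are arbitrary input values.
\item In \textbf{MWISL with adjustable power}, limits $P_i$ are given, and the algorithm also chooses $p_i\in(0,P_i]$.
\end{itemize}
Running times count arithmetic operations and comparisons. For fixed $\eps$ and rational input, all numbers that we compute have polynomial bit length. Throughout, $0<\eps<1$ and $\log$ has base 2.

The connection to throughput uses the usual slotted model. Packets arrive at the links by bounded processes that are i.i.d.\ over time, and an active link serves one packet per slot. The capacity region is the convex hull of the indicator vectors of the feasible sets.

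\begin{proposition}[\cite{LS}]\label{pr:stab}
Let $0<\gamma\le1$. Suppose that in each slot a policy activates a feasible set whose total queue length is at least $\gamma$ times the maximum. Then it stabilizes every arrival rate vector in the interior of $\gamma$ times the capacity region.
\end{proposition}

\section{Properties of distance separation}
In Sections III--V the powers are fixed. Set
\begin{gather*}
H=\lceil\log_{8/7}n\rceil,\qquad m=\lceil4H/\eps\rceil,\\
\Lambda=\bigl\lceil\mu\,(1+4m(\log n+2))^\kappa\bigr\rceil .
\end{gather*}

\begin{definition}
An ordered pair $(U,Y)$ of disjoint node sets is \emph{$\Lambda$-flat} if there are positive functions $\alpha$ on $U$ and $\beta$ on $Y$ with
\[
\alpha(u)\beta(t)\le g(u,t)\le\Lambda\,\alpha(u)\beta(t)\qquad(u\in U,\ t\in Y).
\]
\end{definition}
Flatness passes to subsets, with the same functions.

\begin{lemma}\label{le:split}
Given $U\subseteq V$ with $|U|\ge2$, we can compute, in deterministic time polynomial in $n$ and $m$, a list of $m$ partitions $U=A\cup X\cup B$ with the following properties.
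\begin{enumerate}
\item $A$ and $B$ are nonempty and have at most $7|U|/8$ nodes.
\item $(A,B)$ and $(B,A)$ are $\Lambda$-flat, with explicitly given functions.
\item The $m$ sets $X$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is by region growing and is given in the Appendix.
\end{IEEEproof}

We call these partitions the \emph{splits} of $U$. A \emph{decomposition} is a binary tree of node sets, called \emph{cells}, with root $V$ and singleton leaves. Each non-leaf cell uses one of its splits $(A,X,B)$: its children are $A$ and $B$, and the nodes of $X$ are \emph{dropped}. The root has depth $0$, and by Lemma~\ref{le:split} every cell has depth at most $H$.

The \emph{outer cells} of a cell $U$ are the siblings of $U$ and of its ancestors. There are at most $H$ of them, they are disjoint, and they contain every leaf outside $U$. Let $\out(U)$ be their union. For each outer cell $Y$, the pair $(U,Y)$ is $\Lambda$-flat. We always use for it the functions $\alpha,\beta$ of the split that created $Y$.

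\begin{lemma}\label{le:drop}
For every feasible set $S$, there is a decomposition in which the links of $S$ with a dropped endpoint weigh at most $\eps w(S)/2$.
\end{lemma}
\begin{IEEEproof}
Give both endpoints of each $i\in S$ the weight $w_i$, and give the other nodes weight zero. In each cell choose the split with the lightest $X$. It drops at most a $1/m$ fraction of the cell's weight. Cells of equal depth are disjoint, and splits occur at no more than $H$ depths. So the dropped weight is at most $2Hw(S)/m\le\eps w(S)/2$.
\end{IEEEproof}

\begin{lemma}\label{le:cross}
If $(U,Y)$ is $\Lambda$-flat, a feasible set has at most $1+\Lambda/\sigma$ links with sender in $U$ and receiver in $Y$.
\end{lemma}
\begin{IEEEproof}
Suppose there are $c\ge1$ such links, and let $i$ minimize $p_i\alpha(s_i)$ among them. The interference at $t_i$ is at least $(c-1)p_i\alpha(s_i)\beta(t_i)$. The signal is at most $\Lambda p_i\alpha(s_i)\beta(t_i)$. Hence $\sigma(c-1)\le\Lambda$.
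\end{IEEEproof}

\section{Bridging exact and sampled interference}
The signal that leaves a cell can take exponentially many forms. We now replace it by a function from a quasi-polynomial family. Set $\delta=1/(2H)$ and
\[
k=\Bigl\lceil\frac4\eps\ln(4nH^2)\Bigr\rceil,\qquad
q=\bigl\lceil8H^2k^2\Lambda^2\ln(4n)\bigr\rceil .
\]

\begin{definition}
Let $Y$ be an outer cell of $U$. The \emph{key} of a link $j$ with $s_j\in U$ is $y_j=p_j\alpha(s_j)$. A \emph{sketch} for $(U,Y)$ is a function on $Y$ of the form
\begin{equation}\label{eq:sketch}
\phi(t)=\sum_{j\in J_0}\theta_j\,p_j\,g(s_j,t)+\frac{\nu\,y_{j^*}}{q}\sum_{j\in J_1}\frac{g(s_j,t)}{\alpha(s_j)} .
\end{equation}
Here $J_0$ is a set of at most $k$ links, $J_1$ is a multiset of at most $q$ links, and $j^*$ is a link, all with senders in $U$. Moreover $\theta_j\in\{\delta,2\delta,\dots,1\}$ and $\nu\in\{1,\dots,n\}$. If $J_1$ is empty, the second term is omitted. A \emph{budget} for $U$ is a function on $\out(U)$ that is a sketch on each outer cell.
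\end{definition}

Budgets are nonnegative. A cell has $N^{O(Hq)}$ of them, and they can be listed without knowing the optimal solution.

\begin{lemma}\label{le:budget}
Fix a decomposition and a feasible set $S$ with no dropped endpoint. There are a set $Z\subseteq S$ with $w(Z)\le\eps w(S)/2$ and a budget $\phi_U$ for every cell $U$ such that, on $\out(U)$,
\begin{equation}\label{eq:sand}
F_{S\setminus Z,U}\le\phi_U\le F_{S,U},
\end{equation}
and, if $U$ has children $A$ and $B$,
\begin{equation}\label{eq:nest}
\phi_A+\phi_B\le\phi_U .
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Choice of $Z$.} For each cell $U$ and each of its outer cells $Y$, list the links of $S$ with sender in $U$ by non-increasing key. Cut the list into consecutive blocks of $k$ links, of which only the last may be incomplete. A link occurs in at most $H^2$ lists, so there are at most $nH^2$ blocks in total.

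Put each link of $S$ into $Z$ independently with probability $\eps/4$. The probability that $Z$ misses some complete block is at most $nH^2e^{-\eps k/4}\le1/4$. By Markov's inequality, $w(Z)>\eps w(S)/2$ has probability at most $1/2$. Fix an outcome in which neither event occurs.

\emph{Targets.} The root has no outer cells, so nothing is required there. For a cell $U$ of depth $h\in\{1,\dots,H\}$, put
\[
\theta_U=1-(2h-1)\delta,\qquad T_U=F_{S\setminus Z,U}+\theta_U F_{Z,U}.
\]
We will find a budget with
\begin{equation}\label{eq:err}
|\phi_U-T_U|\le\delta F_{Z,U}\quad\text{on }\out(U).
\end{equation}
This gives (\ref{eq:sand}), because $\delta\le\theta_U\le1-\delta$. It also gives (\ref{eq:nest}). Indeed, no sender is dropped and $\theta_A=\theta_B=\theta_U-2\delta$, so on $\out(U)$
\[
\phi_A+\phi_B\le F_{S\setminus Z,U}+(\theta_U-\delta)F_{Z,U}\le\phi_U .
\]

\emph{Sampling.} Fix an outer cell $Y$ of $U$ and the corresponding list. Let $\theta_j=\theta_U$ for $j\in Z$, and $\theta_j=1$ otherwise. If the list has at most $k$ links, then $T_U$ is itself a sketch on $Y$.

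Otherwise let $J_0$ be the first block and $J'$ the rest of the list. Let $j^*$ be the first link of $J'$, and put $y'=\sum_{j\in J'}y_j$ and $\nu=\lceil y'/y_{j^*}\rceil$. Then $\nu\le n$ and $y'\le\nu y_{j^*}\le2y'$.

Every block of $J'$ directly follows a complete block. That complete block contains a link of $Z$, whose key is at least $1/k$ times the total key of the following block. Summing over the blocks and using flatness, we get
\begin{equation}\label{eq:slack}
F_{Z,U}(t)\ge\beta(t)\,y'/k\qquad(t\in Y).
\end{equation}

Form $J_1$ by $q$ independent draws. A draw returns $j\in J'$ with probability $\theta_jy_j/(\nu y_{j^*})$, and returns nothing with the remaining probability. For $t\in Y$, give the draw the value $g(s_j,t)/\alpha(s_j)$, or zero if it returns nothing. This value lies in $[0,\Lambda\beta(t)]$, and its expectation is
\[
\frac1{\nu y_{j^*}}\sum_{j\in J'}\theta_j\,p_j\,g(s_j,t).
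\]
Thus the sketch (\ref{eq:sketch}) has expectation $T_U(t)$. By Hoeffding's inequality, the average of the $q$ values differs from its expectation by more than $\delta\beta(t)/(2k)$ with probability at most
\[
2\exp\Bigl(-\frac{q}{8H^2k^2\Lambda^2}\Bigr)\le\frac1{2n}.
\]
Some outcome therefore avoids this event for all $t\in Y$. For that outcome, (\ref{eq:slack}) yields
\[
|\phi(t)-T_U(t)|\le\nu y_{j^*}\frac{\delta\beta(t)}{2k}\le\frac{\delta\beta(t)y'}{k}\le\delta F_{Z,U}(t).
\]
Doing this for every outer cell proves (\ref{eq:err}).
\end{IEEEproof}

\section{Approximation scheme with fixed transmission power}
Algorithm~\ref{alg} searches over all decompositions and budgets. A call receives a cell $U$, the set $C$ of links chosen at its ancestors, a bound $I$ on the power arriving at each node of $U$ from outside, and a budget $\phi$. The outer cells of $U$ and their functions $\alpha$ are passed implicitly. The initial call has $U=V$, $C=\emptyset$, $I=0$ and the empty budget.

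\begin{algorithm}[t]
\caption{$\textsc{Solve}(U,C,I,\phi)$}\label{alg}
\begin{algorithmic}[1]
\IF{$U=\{v\}$}
\STATE Fail if two links of $C$ contain $v$.
\STATE Fail if $v=s_i$ for some $i\in C$, and $p_ig(v,t)>\phi(t)$ for some $t\in\out(U)$.
\STATE Fail if $v=t_i$ for some $i\in C$, and $I(v)>\bar F_i$.
\RETURN $\emptyset$.
\ENDIF
\FORALL{splits $(A,X,B)$ of $U$ such that $X$ contains no endpoint of a link of $C$}
\FORALL{sets $K$ of at most $2+2\Lambda/\sigma$ links, each with one endpoint in $A$ and one in $B$}
\FORALL{budgets $\phi_A$ for $A$ and $\phi_B$ for $B$ with $\phi_A+\phi_B\le\phi$ on $\out(U)$}
\STATE $S_A\leftarrow\textsc{Solve}(A,\,C\cup K,\,I+\phi_B,\,\phi_A)$.
\STATE $S_B\leftarrow\textsc{Solve}(B,\,C\cup K,\,I+\phi_A,\,\phi_B)$.
\STATE If neither call fails, record $K\cup S_A\cup S_B$.
\ENDFOR
\ENDFOR
\ENDFOR
\RETURN the heaviest recorded set, or fail if there is none.
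\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fixed}
Consider MWISL with arbitrary fixed powers in any metric space, with gains satisfying (\ref{eq:gain}) and thresholds at least $\sigma$. Algorithm~\ref{alg} returns a feasible set of weight at least $(1-\eps)\OPT$ in deterministic time
\[
N^{O(\eps^{-2\kappa-2}\log^{4\kappa+7}n)} .
\]
\end{theorem}
\begin{IEEEproof}
By lines 10 and 11, a call at a leaf $\{v\}$ has
\begin{equation}\label{eq:I}
I(v)=\sum_{Y\text{ outer cell of }\{v\}}\phi_Y(v).
\end{equation}

We first show that any output $S$ is feasible. The calls that produce it form a decomposition with budgets $\phi_U$. Once a link is chosen, it belongs to $C$ in all calls below, so line 7 prevents its endpoints from being dropped. Each endpoint is therefore a leaf, and the link belongs to $C$ at that leaf. By line 2, $S$ is node-disjoint.

Next, $F_{S,U}\le\phi_U$ on $\out(U)$ for every cell $U$. At a leaf this follows from line 3 and from $\phi_U\ge0$. At the other cells it follows by induction from line 9. For $i\in S$, each sender of $S$ lies in exactly one outer cell $Y$ of $\{t_i\}$. By (\ref{eq:I}) and line 4,
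\[
\sum_{j\in S}p_jg(s_j,t_i)=\sum_YF_{S,Y}(t_i)\le I(t_i)\le\bar F_i .
\]
This is (\ref{eq:cap}).

We now bound the weight. Apply Lemma~\ref{le:drop} to an optimal set, and let $S_0$ consist of its links with no dropped endpoint. Apply Lemma~\ref{le:budget} to $S_0$, and let $S_1=S_0\setminus Z$. Then
\[
w(S_1)\ge(1-\eps/2)^2\OPT\ge(1-\eps)\OPT .
\]
Consider the calls that follow this decomposition and these budgets, and that take as $K$ the links of $S_1$ between $A$ and $B$. Line 7 allows these choices because no endpoint of $S_1$ is dropped. Line 8 allows them by Lemma~\ref{le:cross}, and line 9 by (\ref{eq:nest}).

At the leaves, the test in line 2 is passed because $S_1$ is node-disjoint. The test in line 3 is passed by the first inequality of (\ref{eq:sand}). The second inequality and the feasibility of $S_0$ give, for $i\in S_1$,
\[
I(t_i)=\sum_Y\phi_Y(t_i)\le\sum_YF_{S_0,Y}(t_i)\le\bar F_i ,
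\]
so the test in line 4 is passed too. By induction from the leaves, each of these calls succeeds and returns at least the weight of the links of $S_1$ with both endpoints in its cell. At the root this is $w(S_1)$.

Finally, a call makes $N^{O(Hq)}$ recursive calls and the depth is at most $H$. The total time is $N^{O(H^2q)}$. The stated bound follows from $H=O(\log n)$, $k=O(\eps^{-1}\log n)$ and $\Lambda=O(\eps^{-\kappa}\log^{2\kappa}n)$.
\end{IEEEproof}

\section{Approximation scheme with adjustable transmission power}
\subsection{Adjustable power assignment}
For node-disjoint links $i$ and $j$, put
\[
c_i=\frac{\sigma_i\xi_i}{g(s_i,t_i)},\qquad a_{ij}=\frac{\sigma_i\,g(s_j,t_i)}{g(s_i,t_i)},
\]
and let $a_{ii}=0$. The SINR constraints of a set $S$ become
\begin{equation}\label{eq:lin}
p_i\ge c_i+\sum_{j\in S}a_{ij}p_j\qquad(i\in S).
\end{equation}
Discard the links with $P_i<c_i$, and let $\hat\rho=\max_iP_i/c_i$ be the usable power range.

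Rounding the powers to a geometric grid can violate (\ref{eq:lin}) when the system is nearly singular. We round only the interference that enters a small group of links, and solve for the powers inside the group exactly. The next lemma holds for arbitrary positive gains.

\begin{lemma}\label{le:menu}
In time $(N+\log\hat\rho)^{O(\eps^{-1}\log(2/\eps))}$ we can compute finite sets $\mathcal P_i\subset(0,P_i]$ with the following property. Every set $S$ that is feasible with adjustable powers has a subset of weight at least $(1-\eps)w(S)$ that is feasible with powers $p_i\in\mathcal P_i$.
\end{lemma}
\begin{IEEEproof}
\emph{The sets $\mathcal P_i$.} Let $b=\lceil(2/\eps)\ln(2/\eps)\rceil$. For a link $j$, let $\mathcal E_j$ consist of zero and the numbers $a_{jl}c_l(1+1/n)^h$, where $l$ is node-disjoint from $j$ and $h$ is an integer with $0\le h\le\lceil\log_{1+1/n}(n\hat\rho)\rceil$. For every node-disjoint set $R$ of at most $b+1$ links, and every choice of $e_j\in\mathcal E_j$, consider the system
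\begin{equation}\label{eq:local}
x_j=c_j+e_j+\sum_{l\in R}a_{jl}x_l\qquad(j\in R).
\end{equation}
If it has a unique solution, add to $\mathcal P_j$ each value $x_j$ that lies in $(0,P_j]$. This takes the stated time.

\emph{A random walk.} The feasible power vectors of $S$ form a compact set. Choose one, $p$, of minimum sum. It satisfies (\ref{eq:lin}) with equality, since otherwise some power could be lowered. Consider the walk on $S$ that moves from $j$ to $l$ with probability $Q_{jl}=a_{jl}p_l/p_j$, and stops with the remaining probability $c_j/p_j>0$.

For $i\in S$, start the walk at $i$ and grow a set $R(i)$ from $\{i\}$. In each step, add the link outside the current set that is most likely to be the first outside link visited. Finish after $b$ steps, or earlier if the set equals $S$. Let $\pi(i)$ be the probability that the walk ever visits $S\setminus R(i)$. Each earlier set is left with probability at least $\pi(i)$, and $|S|\le n$. Hence:
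\begin{itemize}
\item[$(*)$] Each link of $R(i)\setminus\{i\}$ is visited, with no earlier visit to $S\setminus R(i)$, with probability at least $\pi(i)/n$.
\end{itemize}

Put each link of $S$ into a set $Z$ independently with probability $\eps/2$. Call $i$ \emph{good} if $i\notin Z$ and, in addition, $R(i)=S$ or $R(i)\cap Z\ne\emptyset$. A link fails to be good with probability at most $\eps/2+(1-\eps/2)^b\le\eps$. Fix $Z$ such that the good links weigh at least $(1-\eps)w(S)$.

\emph{Local solutions.} Let $i$ be good and $R=R(i)\setminus Z$. For $j\in R$, let $f_j=\sum_{l\in S\setminus R(i)}a_{jl}p_l$. If this sum is nonempty and $l$ gives its largest term, then $a_{jl}c_l\le f_j\le n\hat\rho\,a_{jl}c_l$. So in all cases there is $e_j\in\mathcal E_j$ with $f_j\le e_j\le(1+1/n)f_j$. With these values, (\ref{eq:local}) reads
\[
\frac{x_j}{p_j}=\frac{c_j+e_j}{p_j}+\sum_{l\in R}Q_{jl}\frac{x_l}{p_l}.
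\]
The row sums of $Q$ are below one, so there is a unique solution $x^{(i)}$, and it is positive. Let $G_j$ be the expected number of visits to $j$ before the walk from $i$ stops or leaves $R$. Then
\[
x^{(i)}_i/p_i=\sum_{j\in R}G_j\,(c_j+e_j)/p_j .
\]

The walk either stops without leaving $R$, or first leaves $R$ into $S\setminus R(i)$, or first leaves $R$ into $R(i)\cap Z$. Call the three probabilities $\pi_0,\pi_1,\pi_2$. We have $\pi_0=\sum_jG_jc_j/p_j$ and $\pi_1=\sum_jG_jf_j/p_j$. Therefore
\[
x^{(i)}_i/p_i\le\pi_0+(1+1/n)\pi_1=1-\pi_2+\pi_1/n .
\]
If $R(i)=S$, then $\pi_1=0$. Otherwise $R(i)\setminus\{i\}$ meets $Z$, and $(*)$ gives $\pi_2\ge\pi(i)/n\ge\pi_1/n$. In both cases $x^{(i)}_i\le p_i$.

\emph{Combining the solutions.} For $j\in S\setminus Z$, let $p'_j$ be the minimum of $p_j$ and of all $x^{(i)}_j$ with $i$ good and $j\in R(i)$. We check (\ref{eq:lin}) for $p'$ on $S\setminus Z$. If $p'_j=p_j$, it holds because $p'\le p$. If $p'_j=x^{(i)}_j$, it follows from (\ref{eq:local}), since $e_j\ge f_j$, $p\ge p'$, and $x^{(i)}\ge p'$ on $R(i)\setminus Z$.

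For a good link $j$ we have $x^{(j)}_j\le p_j\le P_j$. So the minimum is attained by a local solution, and $p'_j\in\mathcal P_j$. The good links form the required subset.
\end{IEEEproof}

\subsection{Approximation algorithm}
\begin{theorem}\label{th:adj}
Consider MWISL with adjustable powers $p_i\in(0,P_i]$ in any metric space, with gains satisfying (\ref{eq:gain}), positive noise and thresholds at least $\sigma$. For every fixed $\eps$, a feasible set of weight at least $(1-\eps)\OPT$ and its powers can be found in deterministic time
\[
(N+\log\hat\rho)^{O(\log^{4\kappa+7}n)} .
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{le:menu} with $\eps/2$. Replace each link $i$ by one parallel copy for each power in $\mathcal P_i$. The nodes do not change. Copies of a link share their nodes, so a feasible set uses at most one of them and is a solution of the original instance. The new optimum is at least $(1-\eps/2)\OPT$. Now apply Theorem~\ref{th:fixed} with $\eps/2$.
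\end{IEEEproof}

For rational input the theorem also covers unlimited powers. The minimal powers of a feasible set solve a nonsingular linear system, so by Cramer's rule we may impose limits of polynomial bit length.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:fixed} or Theorem~\ref{th:adj}, for every fixed $\eps$, a policy with quasi-polynomial time per slot stabilizes the interior of $1-\eps$ times the capacity region.
\end{corollary}
\begin{IEEEproof}
Use the queue lengths as weights and apply Proposition~\ref{pr:stab}.
\end{IEEEproof}

\section{Improving the running time}
\subsection{A polynomial-time algorithm}
A ratio independent of $\Delta$ and $\rho$ is also possible in polynomial time. We use the following case of the Ramsey partitions of Mendel and Naor.

\begin{proposition}[\cite{MN}]\label{pr:MN}
There are an absolute constant $c\ge1$ and a randomized polynomial-time algorithm that, given an $n$-point metric $(V,d)$, returns a set $V'\subseteq V$ and an ultrametric $\hat d$ on $V'$. They satisfy $d\le\hat d\le(c\log n)\,d$ on $V'$, and each point lies in $V'$ with probability at least $3/4$.
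\end{proposition}

\begin{theorem}\label{th:poly}
Under the assumptions of Theorem~\ref{th:fixed} or Theorem~\ref{th:adj}, a randomized algorithm finds a feasible set of expected weight $\Omega(\OPT/\log^\kappa n)$. Its time is polynomial in $N$ for fixed power, and in $N+\log\hat\rho$ for adjustable power.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:menu} with $\eps=1/2$, it suffices to treat fixed power. Apply Proposition~\ref{pr:MN} and keep only the links with both endpoints in $V'$. The surviving part $S^*$ of an optimal set has expected weight at least $\OPT/2$.

Represent $\hat d$ by a binary tree with leaves $V'$, so that $\hat d(u,v)$ depends only on the lowest common ancestor of $u$ and $v$. Let $\hat g(u,v)$ be the largest gain of a pair at $\hat d$-distance $\hat d(u,v)$. By (\ref{eq:gain}), $g\le\hat g\le\lambda g$ with $\lambda=\mu(c\log n)^\kappa$. Put $\tau_i=p_ig(s_i,t_i)/\sigma_i-\xi_i$. A node-disjoint set is feasible if the interference at each $t_i$, computed with $\hat g$, is at most $\tau_i$.

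Keep each link of $S^*$ independently with probability $1/(16\lambda)$, and then remove the links whose $\hat g$-interference exceeds $\tau_i/8$. By Markov's inequality a kept link is removed with probability at most $1/2$. So there is a set $S\subseteq S^*$ of weight at least $w(S^*)/(32\lambda)$ in which every $\hat g$-interference is at most $\tau_i/8$. This set is feasible for the gains $\hat g$. For these gains, the leaf set of a subtree and its complement are $1$-flat in both orders. By Lemma~\ref{le:cross}, at most $2+2/\sigma$ links of $S$ join them.

We use dynamic programming on the tree. A state of a subtree with leaf set $U$ is a triple $(C,\Pi,I)$. Here $C$ is a set of at most $2+2/\sigma$ links with exactly one endpoint in $U$. The number $\Pi$ bounds the total power of the chosen links with both endpoints in $U$. The number $I$ bounds the $\hat g$-interference in $U$ from the chosen links with no endpoint in $U$.

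A leaf state is allowed if $|C|\le1$ and, when the leaf is the receiver of $i\in C$, also $I\le\tau_i$. States of the children $A,B$ are compatible with $(C,\Pi,I)$ if $C_A$ and $C_B$ contain the same set $K$ of links between $A$ and $B$, if $C=(C_A\cup C_B)\setminus K$, and if
\begin{align*}
\Pi&\ge\Pi_A+\Pi_B+\textstyle\sum_{j\in K}p_j,\\
I_A&\ge I+\hat g(B,A)\,\Pi_B+\textstyle\sum_{j\in C_B\setminus K}p_j\,\hat g(s_j,A),
\end{align*}
together with the same inequality for $I_B$. The gains written with sets do not depend on the nodes chosen in them. Such a transition chooses the links of $K$ and earns $w(K)$. By induction, first upwards for $\Pi$ and then downwards for $I$, the states have their stated meaning. Hence every compatible assignment of states gives a feasible set.

Restrict $\Pi$ and $I$ to zero and the numbers $z(1+1/n)^h$, where $z$ has the form $p_j$ or $p_j\hat g(u,v)$, and $h$ is an integer with $0\le h\le\lceil\log_{1+1/n}(8n)\rceil$. There are then polynomially many states. For the set $S$, each nonzero true value lies in $[z,nz]$ for some such $z$. Round the values $\Pi$ upwards from the leaves, and then the values $I$ from the root. The depth is below $n$, so each pass loses a factor below $e$. As $e^2<8$, the values remain in the allowed range and all leaf states are allowed. The best assignment thus has weight at least $w(S)$, and the expected weight is at least $\OPT/(64\lambda)$.
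\end{IEEEproof}

\subsection{A lower bound}
The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH) \cite{Man} states that 3SAT on $v$ variables cannot be decided in time $O(2^{v^{1-\gamma}})$ for any constant $\gamma>0$. It is a weaker assumption than the Exponential Time Hypothesis.

For $0<\zeta<1$, the problem $\mathrm{Gap}(\zeta)$ is the following. Given a graph and an integer $K$ not exceeding its order, distinguish the case that it has a $K$-clique from the case that any $K$ vertices span at most $\zeta\binom K2$ edges.

\begin{proposition}\label{pr:dks}
Under Almost-ETH, the following hold for deterministic algorithms on $n$-vertex graphs.
\begin{enumerate}
\item For every constant $\zeta$, $\mathrm{Gap}(\zeta)$ has no polynomial-time algorithm \cite[Theorem 1]{Man}.
\item There is $\zeta_0<1$ such that $\mathrm{Gap}(\zeta_0)$ has no algorithm with time $n^{O(\log^{1-\gamma}n)}$, for any $\gamma\in(0,1)$. This is the reduction of \cite{BKRW}; see \cite[Section 1]{Man} for its use under Almost-ETH.
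\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:hard}
Fix an integer $\kappa\ge1$ and a rational $\sigma>0$. Consider general metrics with $g=d^{-\kappa}$, links of length one and weight one, and common threshold $\sigma$. Let the powers be all equal to one, or adjustable in $(0,1]$. In either variant, Almost-ETH implies the following for deterministic algorithms.
\begin{enumerate}
\item No polynomial-time algorithm guarantees weight $x_0\OPT$ for a constant $x_0>2^{-\kappa}$.
\item There is $\eps_0>0$ such that no algorithm with time $n^{O(\log^{1-\gamma}n)}$, for any $\gamma\in(0,1)$, guarantees weight $(1-\eps_0)\OPT$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take an instance of $\mathrm{Gap}(\zeta)$. We may assume that $K$ exceeds any fixed constant, since otherwise exhaustive search is polynomial. Let $L$ be the least positive integer with $M:=(2L)^\kappa\ge\sigma K$. Then $M/\sigma=(1+o(1))K$ as $K\to\infty$.

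Create a link of length one on two new nodes for each vertex. Put the endpoints of two different links at distance $2L$ if the vertices are adjacent, and at distance $L$ otherwise. This is a metric, because each triangle has all sides in $[L,2L]$, or has one side $1$ and two equal sides of length at least $1$. Let the noise be $1/M$. With unit powers, each link of a $K$-clique has SINR $M/K\ge\sigma$. So $\OPT\ge K$ in the first case.

In the second case, let $S$ be feasible for some positive powers, with $1\le s=|S|\le K$. Let $g_{ij}=g_{ji}$ be the gain between links $i\ne j$ of $S$, and let $e(S)\le\zeta K^2/2$ be the number of edges that $S$ spans. Divide the inequality $p_i>\sigma\sum_{j\ne i}g_{ij}p_j$ by $p_i$ and sum over $i$. Since $p_i/p_j+p_j/p_i\ge2$,
\[
s>\sigma\sum_{i\ne j}g_{ij}=\frac\sigma M\bigl(2^\kappa s(s-1)-2(2^\kappa-1)e(S)\bigr).
\]
With $x=s/K$ and $f(x)=2^\kappa x^2-x$, this gives
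\[
f(x)\le(2^\kappa-1)\zeta+o(1).
\]
On $[2^{-\kappa},1]$ the function $f$ increases from $0$ to $2^\kappa-1$. Suppose that $x_0$ lies in this interval and $f(x_0)>(2^\kappa-1)\zeta$. For large $K$, no feasible set then has size $\lceil x_0K\rceil$, and so $\OPT<x_0K$. An algorithm that guarantees $x_0\OPT$ therefore decides $\mathrm{Gap}(\zeta)$.

For the first claim, choose $\zeta$ small enough for the given $x_0\le1$. For the second, take $\zeta=\zeta_0$ and $x_0<1$ close enough to one. Both claims now follow from Proposition~\ref{pr:dks}.
\end{IEEEproof}

\section{Related works}
For unit weights, constant ratios are known for uniform power in the plane \cite{GHWW}, for length-monotone, sub-linear powers in general metrics \cite{HM11}, and for adjustable power \cite{Kes11,Kes12}. Grouping the links by weight turns these into logarithmic ratios for MWISL. Halld\'orsson and Mitra \cite{HM12} obtain a constant ratio with weights for linear power. The conflict graphs of Halld\'orsson and Tonoyan give $O(\log^*\Delta)$ with adjustable power \cite{HT} and $O(\log\log\Delta)$ with suitable oblivious powers \cite{HT2}, both for doubling dimension below $\kappa$. Even \emph{et al.} \cite{EMM} treat multihop throughput with arbitrary given powers, with a ratio that depends on both length and power diversity.

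On the negative side, scheduling is NP-hard in the plane \cite{GOW}, and arbitrary gain matrices can encode arbitrary graphs \cite{GHWW}. The result closest to Theorem~\ref{th:hard} is due to Bodlaender and Halld\'orsson \cite{BH}. They encode a graph by two gain values and obtain hardness exponential in a parameter that plays the role of $\kappa$. That parameter grows with the instance in their reduction. We use the same type of encoding with constant $\kappa$, and take the hard graphs from \cite{Man,BKRW}.

Several of our tools come from other settings. Lemma~\ref{le:split} uses region growing as in Leighton and Rao \cite{LR}. Discarding points to obtain a hierarchical metric is the idea of metric Ramsey theory \cite{MN}, and tree embeddings were applied to SINR scheduling in \cite{FKRV}. Recursing on a guessed separator of small weight follows Adamaszek and Wiese \cite{AW}. Bandyapadhyay and Varadarajan \cite{BV} use metric partitions in quasi-polynomial schemes for covering by balls in general metrics. Enumerating small samples in place of a long sum is the method of \cite{LMM,Bar}. The fact that a minimum of feasible power vectors is feasible is standard in power control \cite{Yates}, and the thinning in Theorem~\ref{th:poly} is a form of signal strengthening \cite{HW}. The main additions here are Lemmas~\ref{le:budget} and~\ref{le:menu}, which charge all sampling and rounding errors to removed links and so keep the SINR constraints exact.

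\section{Conclusion}
With a constant path-loss exponent and thresholds bounded away from zero, both variants of MWISL admit a quasi-polynomial approximation scheme in every metric space. Length diversity, power diversity and dimension do not limit the attainable ratio. The scheme is a complexity result, and its exponent is too large for use in a real scheduler.

Two gaps remain for general metrics. The exponent of the running time is $O(\log^{4\kappa+7}n)$, while the conditional lower bound is nearly $\log n$. For polynomial time and arbitrary fixed powers, our ratio is $O(\log^\kappa n)$, while the conditional lower bound is $2^\kappa$. These lower bounds do not apply to the Euclidean plane.

\appendix[Proof of Lemma~\ref{le:split}]
\begin{IEEEproof}
Let $u=|U|$. For $x\in U$, let $\mathcal B(x,r)=\{v\in U:d(x,v)\le r\}$. Let $r$ be the least radius for which some ball $\mathcal B(x,r)$ has more than $u/2$ nodes, and fix such an $x$. Since $u\ge2$, we have $r>0$. Put $J=\lfloor\log u\rfloor+2$ and $\gamma=r/J$.

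We first find two large sets at distance more than $\gamma$. Start with $A_0=\emptyset$ and $R=U$. While $|U\setminus R|<u/4$, choose $y\in R\cap\mathcal B(x,r)$, which is nonempty, and take the least integer $j\ge0$ with
\[
|R\cap\mathcal B(y,(j+1)\gamma)|\le2\,|R\cap\mathcal B(y,j\gamma)| .
\]
Add $R\cap\mathcal B(y,j\gamma)$ to $A_0$, and remove $\mathcal B(y,(j+1)\gamma)$ from $R$.

The minimality of $j$ gives $2^j\le u$, so $j\le J-2$ and $(j+1)\gamma<r$. By the choice of $r$, each round removes at most $u/2$ nodes. At the end, therefore, $u/4\le|U\setminus R|<3u/4$. At least half of the removed nodes lie in $A_0$. Thus $|A_0|\ge u/8$ and $|R|>u/4$. By construction $d(A_0,R)>\gamma$ and $A_0\subseteq\mathcal B(x,2r-2\gamma)$.

For $h=0,\dots,m-1$, define a split by
\begin{align*}
A&=\{v\in U: d(v,A_0)\le h\gamma/m\},\\
B&=\{v\in U: d(v,A_0)>(h+1)\gamma/m\},
\end{align*}
and $X=U\setminus(A\cup B)$. The sets $X$ are pairwise disjoint. Since $A_0\subseteq A$ and $R\subseteq B$, both sides are nonempty and have at most $7u/8$ nodes.

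It remains to prove flatness. We have $A\subseteq\mathcal B(x,2r)$ and $d(A,B)>\gamma/m$. Hence, for $a,a'\in A$ and $b\in B$,
\[
d(a',b)\le d(a,b)+4r\le(1+4mJ)\,d(a,b).
\]
By (\ref{eq:gain}), $g(a,b)\le\Lambda g(a',b)$ and $g(b,a)\le\Lambda g(b,a')$. So $(A,B)$ is $\Lambda$-flat with $\alpha=1$ and $\beta(b)=\min_{a\in A}g(a,b)$. Likewise $(B,A)$ is $\Lambda$-flat with $\alpha(b)=\min_{a\in A}g(b,a)$ and $\beta=1$.
\end{IEEEproof}

\end{document}
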